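# Clusters and Mirrors: Exact Synchronization of Lossless Power Systems with Angle Spread below π

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider connected lossless power systems formed by classical generators and a bus network, with no homogeneity assumed among the generators. We determine all manifolds of rotor angles that retain every solution starting tangent to them and that contain a point whose angle differences are less than π. Apart from rigid motions, and up to fixing the center of inertia, there are two kinds. Either the generators form clusters with equal angles, or such clusters swing in opposite pairs about a common center. Explicit necessary and sufficient conditions are given for both, and the bound π is sharp. It follows that the known criteria for joint synchronization of generators and buses extend to arbitrary generator parameters. For lossy networks, we prove that the same two shapes, now possibly translated, are the only ones through a point with positive synchronizing coefficients. Lastly, when the voltage amplitudes agree within clusters, aggregating generators and buses is exact only if the system is weakly synchronized.

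## I. Introduction

The generators of a power system interact through a graph of buses and transmission lines. For some graphs and parameters, a relation between the rotor angles, once established, is preserved by the dynamics. Every such relation removes degrees of freedom from the model without introducing an error. It is therefore natural to ask which relations a power system can preserve.

Mlinarić, Ishizaki, Chakrabortty, Grundel, Benner, and Imura [1] studied the relation in which angles and bus voltages are equal within given clusters (see also [2]). For a pair with equal inertias, they characterized it by graph symmetry. For a partition whose clusters consist of generators with equal inertias, dampings, powers, and voltage amplitudes, they characterized it by equitability. Conditions for a prescribed group to keep constant angle differences go back to the theory of exact coherency [3], [4]. For first-order Kuramoto networks, the corresponding condition is external equitability [5], [6]. In all these results, the form of the relation is fixed in advance.

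Relations with opposite signs, known as anti-synchrony, were characterized in [7], [8] under the requirement that they be preserved by a whole class of vector fields. Closest to our question is [9, Prop. 4.1]. It shows that a linear subspace invariant for a linearly coupled network under *every* odd internal dynamics is a synchrony or anti-synchrony subspace. That argument varies the nonlinearity, which cannot be done for a given power system.

Here we remove from the theorems of [1] both the assumptions on the generators and the assumption on the form of the relation. We fix one connected lossless system and allow any $C^2$ manifold of angles containing a point with angle differences less than π. We show that the preserved relations are rigid motions, cluster synchrony, and one kind of anti-synchrony, possibly with a fixed center of inertia. The balance conditions that appear are inertia-weighted forms of those in [5]–[8]. Our contribution is that the list is complete. This also restricts when a reduced model obtained by linear projection can be exact. For approximate reduction and coherency of nonlinear networks, see [10]–[12].

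Section II introduces the model, and Section III proves the classification. Bus voltages are added in Section IV and losses in Section V. Section VI concerns aggregation, and Section VII works out an example.

## II. System Description

We use the model of [1]. The generators are labeled by $\mathcal G=\{1,\dots,n\}$, with $n\ge2$. The $i$th generator is attached to the $i$th bus, and there may be further buses without generators. The bus network is connected and lossless. Table I lists the notation.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $\imath$, $\mathbf 1$, $e_a$ | imaginary unit, vector of ones, $a$th unit vector |
| $\boldsymbol E=[E_ie^{\imath\delta_i}]_{i\in\mathcal G}$ | generator voltages, with constant amplitudes $E=[E_i]$, $E_i>0$ |
| $\boldsymbol V_{\mathcal G}=[V_ie^{\imath\theta_i}]_{i\in\mathcal G}$, $\boldsymbol V_{\overline{\mathcal G}}$ | voltages of generator and non-generator buses |
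| $M$, $D$ | diagonal matrices of inertias $M_i>0$ and dampings $D_i\ge0$ |
| $f$ | vector of input powers |
| $L_{\rm D}=\operatorname{diag}(\chi_i^{-1})$ | $\chi_i>0$ is the reactance between generator $i$ and its bus |
| $L$ | bus Laplacian, weighted by inverse line reactances $\chi_{ij}^{-1}$ |
| $\mathcal H$ | $\{x\in\mathbb R^n:\mathbf 1^{\mathsf T}Mx=0\}$ |
| $\operatorname{spr}(\phi)$ | spread $\max_i\phi_i-\min_i\phi_i$ |

The system is

$$
\begin{gathered}
M_i\ddot\delta_i+D_i\dot\delta_i=f_i-\frac{E_iV_i}{\chi_i}\sin(\delta_i-\theta_i),\qquad i\in\mathcal G,\\
\begin{bmatrix}L_{\rm D}(\boldsymbol E-\boldsymbol V_{\mathcal G})\\0\end{bmatrix}
=\begin{bmatrix}L_{11}&L_{12}\\L_{12}^{\mathsf T}&L_{22}\end{bmatrix}
\begin{bmatrix}\boldsymbol V_{\mathcal G}\\\boldsymbol V_{\overline{\mathcal G}}\end{bmatrix}.
\end{gathered}\tag{1}
$$

To eliminate the buses, define

$$
L_{\rm K}=L_{11}-L_{12}L_{22}^{-1}L_{12}^{\mathsf T},\quad S=L_{\rm D}+L_{\rm K},\quad X=S^{-1}L_{\rm D},\quad \Gamma=L_{\rm D}X .
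$$

The Kron reduction $L_{\rm K}$ is the Laplacian of a connected graph [13]. Hence $S$ is an irreducible positive definite $M$-matrix, and all entries of $S^{-1}$, $X$, and $\Gamma$ are positive. Moreover, $\Gamma$ is symmetric and $X\mathbf 1=\mathbf 1$. As in [1, Sec. II], system (1) reduces to $\boldsymbol V_{\mathcal G}=X\boldsymbol E$ and

$$
M\ddot\delta+D\dot\delta=f-p(\delta),\qquad p_i(\delta)=\sum_{k}A_{ik}\sin(\delta_i-\delta_k),\tag{2}
$$

where $A_{ik}=E_iE_k\Gamma_{ik}=A_{ki}>0$. We will use that $\mathbf 1^{\mathsf T}p(\delta)=0$ and $p(\delta+c\mathbf 1)=p(\delta)$ for $c\in\mathbb R$.

## III. Synchronization on a Manifold

We begin with a notion of synchronization that does not prescribe how the angles are related.

**Definition 1.** Let $\mathcal N\subseteq\mathbb R^n$ be a connected embedded $C^2$ submanifold without boundary. The system is *synchronized on $\mathcal N$* if every solution with $\delta(0)\in\mathcal N$ and $\dot\delta(0)$ tangent to $\mathcal N$ satisfies $\delta(t)\in\mathcal N$ for all sufficiently small $t\ge0$.

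Let $\mathcal I=\{\mathcal I_a\}$ be a partition of $\mathcal G$ into nonempty clusters. Write $\mathbf 1_a$ for the indicator vector of $\mathcal I_a$, and $P$ for the matrix with these columns. Their span is the *cluster subspace* $\mathcal X_{\rm cl}$.

A *mirror partition* has at least three clusters, labeled $\pm1,\dots,\pm q$ and possibly $0$. A vector is *odd* if it is a linear combination of the vectors $\mathbf 1_a-\mathbf 1_{-a}$. The *mirror subspace* $\mathcal X_{\rm mir}$ is spanned by $\mathbf 1$ and the odd vectors. Its dimension $q+1$ is smaller than the number of clusters, so it is not a cluster subspace.

For either kind of partition, put

$$
\kappa_i(b)=\frac1{M_i}\sum_{k\in\mathcal I_b}A_{ik}.
$$

**Definition 2.** A subspace is *balanced* if it is one of the following.

1. A cluster subspace with at least two clusters, such that $\kappa_i(b)=\kappa_j(b)$ whenever $i,j\in\mathcal I_a$ and $b\ne a$.
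2. A mirror subspace such that $\kappa_i(b)=\kappa_j(-b)$ whenever $i\in\mathcal I_a$, $j\in\mathcal I_{-a}$, and $b\neq a$. For $a=0$, this is required only for $j=i$.

These are the exo-balanced and odd-balanced conditions of [7], [8] for the weights $A_{ik}/M_i$. The following is our main result.

**Theorem 3.** *Consider the power system (1), and let $\mathcal N$ contain a point $\phi$ with $\operatorname{spr}(\phi)<\pi$. The system is synchronized on $\mathcal N$ if and only if $\mathcal N$ is an open subset of an affine space $\phi+\mathcal W$, where $M^{-1}D\,\mathcal W\subseteq\mathcal W$ and one of the following holds.*

1. *$\mathcal W\subseteq\mathbb R\mathbf 1$ and $M^{-1}(f-p(\phi))\in\mathcal W$.*
2. *There is a balanced subspace $\mathcal Y$ such that*
$$
\phi\in\mathcal Y,\qquad \mathcal W\in\{\mathcal Y,\ \mathcal Y\cap\mathcal H\},\qquad M^{-1}f\in\mathcal W .
$$

*In both cases, $(\phi+\mathcal W)\times\mathcal W$ is invariant for $(\delta,\dot\delta)$ for all time.*

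*Remark 4.* Case 1 describes equilibria and rigid rotations. In case 2, the choice $\mathcal W=\mathcal Y\cap\mathcal H$ fixes the center of inertia. The Theorem excludes all curved relations, and linear ones such as $3\delta_3=\delta_1+2\delta_2$. Since $\phi\in\mathcal Y$, it also excludes nonzero constant angle differences within clusters.

Every balanced subspace other than $\mathbb R^n$ fixes some ratio $M_i/M_j$ with $i\ne j$. For a given network and $E$, such subspaces therefore occur only for inertias in a finite union of hyperplanes.

The proof consists of two Propositions and a geometric Lemma, which is placed in the Appendix. The first Proposition is a form of the standard fact that a constraint needing no reaction force at any velocity is totally geodesic.

**Proposition 5.** *Let $\phi\in\mathcal N$ be arbitrary. The system is synchronized on $\mathcal N$ if and only if $\mathcal N$ is an open subset of an affine space $\phi+\mathcal W$ with*

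$$
M^{-1}D\,\mathcal W\subseteq\mathcal W,\qquad M^{-1}(f-p(\delta))\in\mathcal W\quad\text{for all }\delta\in\phi+\mathcal W.\tag{3}
$$

*In this case, $(\phi+\mathcal W)\times\mathcal W$ is invariant.*

*Proof.* Under (3), the vector field is tangent to $(\phi+\mathcal W)\times\mathcal W$. It is globally Lipschitz, so this set is invariant for all time.

Conversely, after permuting coordinates, $\mathcal N$ is locally the zero set of $h(x,y)=y-\psi(x)$, with $\psi$ of class $C^2$. Take a solution with $\delta(0)=\zeta\in\mathcal N$ and tangent velocity $u$. Differentiating $h(\delta(t))=0$ twice at $t=0$ gives

$$
h''(\zeta)[u,u]-h'(\zeta)M^{-1}Du+h'(\zeta)M^{-1}(f-p(\zeta))=0 .
$$

The three terms have different degrees in $u$, so each vanishes. From the first, $\psi''=0$. Thus $\mathcal N$ is locally affine and, being connected, is open in a single affine space $\phi+\mathcal W$. Since $\ker h'(\zeta)=\mathcal W$, the other two terms give (3) for $\delta\in\mathcal N$. Analyticity of $p$ extends this to $\phi+\mathcal W$. ∎

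To analyze (3), we expand $p$ along a subspace $\mathcal Y\ni\mathbf 1$. Restrict the coordinate functionals $x\mapsto x_i$ to $\mathcal Y$, and let $w_1,\dots,w_r$ be the distinct functionals obtained. The *clusters of $\mathcal Y$* are the sets $\mathcal I_a$ of those $i$ that give $w_a$. Define

$$
z_i(b)=\frac1{M_i}\sum_{k\in\mathcal I_b}A_{ik}e^{\imath(\phi_i-\phi_k)} .
$$

Writing the sine with exponentials, we get, for $x\in\mathcal Y$,

$$
M^{-1}p(\phi+x)=\frac1{2\imath}\sum_v g^v e^{\imath v(x)}.\tag{4}
$$

Here $v$ runs over the distinct differences $w_a-w_b$, and

$$
g^v_i=\sum_{b:\,w_a-w_b=v}z_i(b)\;-\sum_{b:\,w_b-w_a=v}\overline{z_i(b)},\qquad i\in\mathcal I_a .\tag{5}
$$

Each sum in (5) has at most one term. Different pairs of clusters may, however, contribute to the same frequency $v$. We call a pair $\{a,b\}$ with $a\ne b$ *simple* if $w_a-w_b=w_c-w_d$ holds only for $(c,d)=(a,b)$. For a simple pair and $v=w_a-w_b$,

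$$
g^v_i=\begin{cases}z_i(b),&i\in\mathcal I_a,\\-\overline{z_i(a)},&i\in\mathcal I_b,\\0,&\text{otherwise.}\end{cases}\tag{6}
$$

Finally, a *dependence* is a vector $y\in\mathbb R^r$ with $\sum_ay_aw_a=0$.

**Proposition 6.** *Let $\operatorname{spr}(\phi)<\pi$, and let $\mathcal K\subseteq\mathcal Y$ be subspaces with $\mathbf 1\in\mathcal Y$ and $\dim\mathcal Y\ge2$. Suppose that $M^{-1}p$ is constant modulo $\mathcal K$ on $\phi+\mathcal Y$. Then $\mathcal Y$ is balanced, $\phi\in\mathcal Y$, and $\mathcal Y\cap\mathcal H\subseteq\mathcal K$.*

*Proof.* The exponentials in (4) are linearly independent. The hypothesis and $\mathbf 1^{\mathsf T}p=0$ therefore give

$$
g^v\in(\mathcal K\cap\mathcal H)+\imath(\mathcal K\cap\mathcal H)\qquad\text{for }v\ne0.\tag{7}
$$

In particular, these vectors are constant on clusters. Also $z_i(b)\ne0$ for all $i$ and $b$, because it is a positive combination of unit complex numbers lying in an open half-plane.

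*Step 1: the shape of $\mathcal Y$.* Let $m_a=\sum_{i\in\mathcal I_a}M_i$. For a simple pair, (6) and (7) show that $g^v$ is a nonzero complex multiple of

$$
u_{ab}=\frac{\mathbf 1_a}{m_a}-\frac{\mathbf 1_b}{m_b}.
$$

Hence $u_{ab}\in\mathcal K$. Evaluating a dependence $y$ at $u_{ab}$ gives $y_a/m_a=y_b/m_b$. So for a simple pair, $y_ay_b\le0$ forces $y_a=y_b=0$. By Lemma 14, $\mathcal Y$ is a cluster subspace or a mirror subspace.

In a cluster subspace, all pairs are simple, and the vectors $u_{ab}$ span $\mathcal Y\cap\mathcal H$.

In a mirror subspace, each pair $\{a,-a\}$ with $a\neq0$ is simple, as evaluation at $\mathbf 1_a-\mathbf 1_{-a}$ shows. The vector $u_{a,-a}\in\mathcal Y$ is the sum of some $c\mathbf 1$ and an odd vector. It vanishes on $\mathcal I_0$ or on another pair of opposite clusters, so $c=0$. Thus $m_a=m_{-a}$, and the vectors $u_{a,-a}$ span the odd vectors. By dimension, the odd vectors form $\mathcal Y\cap\mathcal H$.

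In both cases, $\mathcal Y\cap\mathcal H\subseteq\mathcal K$.

*Step 2: $\phi$ is constant on both clusters of a simple pair $\{a,b\}$.* Let $J_a$ be the smallest interval containing $\{\phi_i:i\in\mathcal I_a\}$, and define $J_b$ likewise. We may assume that their lengths satisfy $|J_a|\ge|J_b|$.

For $i\in\mathcal I_a$, the number $\sum_{k\in\mathcal I_b}A_{ik}e^{\imath\phi_k}$ has an argument $\psi_i\in J_b$, since $|J_b|<\pi$. If $|J_b|>0$, then $\psi_i$ is interior to $J_b$, since both endpoints carry positive weight. The argument of $z_i(b)$ is $\phi_i-\psi_i\in(-\pi,\pi)$. By (6) and (7), it does not depend on $i\in\mathcal I_a$. Therefore

$$
|J_a|=\max_{i\in\mathcal I_a}\psi_i-\min_{i\in\mathcal I_a}\psi_i .
$$

If $|J_b|>0$, this gives $|J_a|<|J_b|$, a contradiction. Hence $|J_b|=0$, and then $|J_a|=0$.

For a cluster subspace, we conclude that $\phi\in\mathcal Y$. Then $\kappa_i(b)=|z_i(b)|$, which is independent of $i\in\mathcal I_a$ for $b\ne a$. So $\mathcal Y$ is balanced.

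*Step 3: mirror subspaces.* By Step 2, $\phi$ takes a single value $\phi^{(b)}$ on each $\mathcal I_b$ with $b\ne0$. Take $i\in\mathcal I_a$ and $j\in\mathcal I_{-a}$, with $j=i$ if $a=0$. Let $b\ne a$, and put

$$
v=w_a-w_b=w_{-b}-w_{-a}.
$$

By (7) and Step 1, the real and imaginary parts of $g^v$ are odd, so $g_i^v+g_j^v=0$.

If $a\ne0$, neither $w_a$ nor $w_{-a}$ is the midpoint of two other functionals, again by evaluation at $\mathbf 1_a-\mathbf 1_{-a}$. Then (5) gives $g^v_i=z_i(b)$ and $g_j^v=-\overline{z_j(-b)}$. If $a=0$, it gives $g_i^v=z_i(b)-\overline{z_i(-b)}$. In either case,

$$
z_i(b)=\overline{z_j(-b)}.\tag{8}
$$

For $b\ne0$, the two sides have arguments $\phi_i-\phi^{(b)}$ and $\phi^{(-b)}-\phi_j$, both in $(-\pi,\pi)$. Hence

$$
\phi_i+\phi_j=\phi^{(b)}+\phi^{(-b)} .
$$

Taking $b=1$ and all $a\ne1$, we see that $\phi-\frac12(\phi^{(1)}+\phi^{(-1)})\mathbf 1$ is odd, so $\phi\in\mathcal Y$. In particular, $\phi$ is constant on $\mathcal I_0$ too. Taking absolute values in (8) now gives $\kappa_i(b)=\kappa_j(-b)$ for all $b\neq a$. ∎

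*Proof of Theorem 3.* We first check that a balanced subspace $\mathcal Y$ satisfies

$$
M^{-1}p(\mathcal Y)\subseteq\mathcal Y\cap\mathcal H.\tag{9}
$$

Let $\delta\in\mathcal Y$ take the value $x_a$ on $\mathcal I_a$. For $i\in\mathcal I_a$,

$$
[M^{-1}p(\delta)]_i=\sum_{b\ne a}\kappa_i(b)\sin(x_a-x_b).
$$

For a balanced cluster subspace, this depends only on $a$. For a balanced mirror subspace, $x_{-a}-x_{-b}=-(x_a-x_b)$. The expression therefore has opposite values at any $i\in\mathcal I_a$ and $j\in\mathcal I_{-a}$ with $a\neq 0$, and it vanishes on $\mathcal I_0$. Together with $\mathbf 1^{\mathsf T}p=0$, this proves (9).

By Proposition 5, it remains to show that the second condition in (3) is equivalent to case 1 or case 2. If $\mathcal W\subseteq\mathbb R\mathbf 1$, then $p$ is constant on $\phi+\mathcal W$, and the condition is case 1.

Otherwise, assume the condition and apply Proposition 6 with $\mathcal K=\mathcal W$ and $\mathcal Y=\mathcal W+\mathbb R\mathbf 1$. We find that $\mathcal Y$ is balanced, $\phi\in\mathcal Y$, and $\mathcal Y\cap\mathcal H\subseteq\mathcal W\subseteq\mathcal Y$. This leaves the two stated choices for $\mathcal W$, and (9) gives $M^{-1}f\in\mathcal W$. Conversely, case 2 and (9) imply the condition. ∎

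Projection methods may also use subspaces that mix angles and frequencies. The next Corollary covers them.

**Corollary 7.** *Let $\mathcal Z\subseteq\mathbb R^{2n}$ be an affine subspace that is invariant for $(\delta,\dot\delta)$. Let its projection onto the angles be $\phi+\mathcal W$, with $\operatorname{spr}(\phi)<\pi$ and $\mathcal W\not\subseteq\mathbb R\mathbf 1$. Then $\mathcal Y=\mathcal W+\mathbb R\mathbf 1$ is balanced, and $\mathcal Z$ lies in $\mathcal Y\times\mathcal Y$ with codimension at most two.*

*Proof.* Let $\mathcal Z_0$ be the linear space parallel to $\mathcal Z$, and let $\mathcal K=\{u:(0,u)\in\mathcal Z_0\}$. Invariance means that

$$
(\omega,-M^{-1}D\omega)+\bigl(0,M^{-1}(f-p(\delta))\bigr)\in\mathcal Z_0\quad\text{for all }(\delta,\omega)\in\mathcal Z .
$$

Thus $\omega\in\mathcal W$ on $\mathcal Z$, and so $\mathcal K\subseteq\mathcal W$. Modulo $\mathcal Z_0$, the first summand is affine and the second is bounded, so both are constant on $\mathcal Z$. Hence Proposition 6 applies. It shows that $\mathcal Y$ is balanced, that $\mathcal Z\subseteq\mathcal Y\times\mathcal Y$, and that $\dim\mathcal Z=\dim\mathcal W+\dim\mathcal K\ge2\dim\mathcal Y-2$. ∎

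*Remark 8.* Theorem 3 fails when $\operatorname{spr}(\phi)=\pi$. Join six identical generator buses to one central bus by identical lines, with $M=D=I$, $f=0$, and $E=\mathbf 1$. All off-diagonal $A_{ik}$ are equal, so $p(\delta)=0$ whenever $\sum_ke^{\imath\delta_k}=0$, a well-known property of uniform coupling [14]. Let $\phi=(0,0,0,\pi,\pi,\pi)$. The system is synchronized on

$$
\phi+\operatorname{span}\{\mathbf 1,(0,1,\lambda,0,1,\lambda)\}
$$

for every $\lambda$. For $\lambda>2$, this span is neither a cluster nor a mirror subspace.

The positivity of all $A_{ik}$, which comes from the bus network, cannot be replaced by connectedness. If $A$ were a path with weights $3,4,3$, then (2) with $M=D=I$ and $f=0$ would be synchronized on $\operatorname{span}\{\mathbf 1,(-3,-1,1,3)\}$.

## IV. Synchronization of Generators and Buses

We now include the bus voltages, using the definitions of [1]. The system is *weakly synchronized* with respect to $\mathcal I$ if $\delta(t)$ and $\boldsymbol V_{\mathcal G}(t)$ are constant on clusters for all $t\ge0$ whenever $\delta(0),\dot\delta(0)\in\mathcal X_{\rm cl}$. Generators $i\neq j$ are *synchronized* if this holds for the partition into $\{i,j\}$ and singletons. The system is *strongly synchronized* if every pair within a cluster is synchronized.

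The following criterion makes no assumption on $M$, $D$, $f$, $E$, or the partition.

**Theorem 9.** *The system (1) is weakly synchronized with respect to $\mathcal I$ if and only if*

1. *$E$, $M^{-1}D\mathbf 1$, and $M^{-1}f$ belong to $\mathcal X_{\rm cl}$,*
2. *$\mathcal X_{\rm cl}$ is invariant under $L_{\rm D}^{-1}L_{\rm K}$, and*
3. *$[\chi_iM_i]_{i\in\mathcal G}\in\mathcal X_{\rm cl}$, unless $\mathcal I=\{\mathcal G\}$.*

*Proof.* Apply Theorem 3 with $\mathcal N=\mathcal X_{\rm cl}$ and $\phi=0$. The angles remain in $\mathcal X_{\rm cl}$ if and only if $M^{-1}D\mathbf 1,M^{-1}f\in\mathcal X_{\rm cl}$ and, when there are at least two clusters, $\mathcal X_{\rm cl}$ is balanced.

The voltage requirement is that $X\operatorname{diag}(E)Pz$ be constant on clusters for every vector $z$ with entries of modulus one. Such vectors span the whole complex space, and $X\operatorname{diag}(E)$ is invertible. So the requirement is

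$$
X\operatorname{diag}(E)\,\mathcal X_{\rm cl}=\mathcal X_{\rm cl}.\tag{10}
$$

If (10) holds, some $u\in\mathcal X_{\rm cl}$ satisfies $X\operatorname{diag}(E)u=\mathbf 1=X\mathbf 1$. Then $E_iu_i=1$ for all $i$, so $E\in\mathcal X_{\rm cl}$. Thus (10) is equivalent to $E\in\mathcal X_{\rm cl}$ together with $X\mathcal X_{\rm cl}=\mathcal X_{\rm cl}$. The latter is condition 2, since $X^{-1}=I+L_{\rm D}^{-1}L_{\rm K}$.

Under (10), write $E=P\widehat E$ and $XP=PQ$, where $Q$ has positive entries. For $i\in\mathcal I_a$,

$$
\kappa_i(b)=\frac{\widehat E_a\widehat E_bQ_{ab}}{\chi_iM_i}.
$$

With at least two clusters, $\mathcal X_{\rm cl}$ is therefore balanced exactly when condition 3 holds. ∎

**Corollary 10.** *For $n\ge3$, generators $i$ and $j$ are synchronized if and only if $E_i=E_j$,*

$$
\chi_i\,(M_i,D_i,f_i)=\chi_j\,(M_j,D_j,f_j),
$$

*and $\chi_i[L_{\rm K}]_{ik}=\chi_j[L_{\rm K}]_{jk}$ for all $k\ne i,j$. For $n=2$, the conditions are $E_1=E_2$, $D_1/M_1=D_2/M_2$, and $f_1/M_1=f_2/M_2$.*

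*Proof.* Here $\mathcal X_{\rm cl}$ is spanned by $\mathbf 1$ and the vectors $e_k$ with $k\ne i,j$. Apply Theorem 9 and use $L_{\rm K}\mathbf 1=0$. ∎

*Remark 11.* Applied to each pair within a cluster, Corollary 10 characterizes strong synchronization. An equivalent criterion for a pair, in terms of the entries of $\Gamma$, is [1, Prop. 4].

Suppose there are at least two clusters and the inertias agree within each. Then condition 3 says that the $\chi_i$ agree too, and condition 2 becomes $\Gamma$-invariance of $\mathcal X_{\rm cl}$. For a pair, this invariance means that $\Gamma$ commutes with the transposition of $i$ and $j$, which already implies $\chi_i=\chi_j$ because $\Gamma\mathbf 1=L_{\rm D}\mathbf 1$. Together with the case $n=2$, this recovers Theorems 2, 10, and 11 of [1].

## V. Synchronization of Lossy Power Systems

Line resistances and constant-impedance loads introduce phase shifts into the Kron-reduced model [4]. In this Section only, we replace $p$ in (2) by

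$$
p_i(\delta)=\sum_kA_{ik}\sin(\delta_i-\delta_k+\alpha_{ik}),\tag{11}
$$

with no symmetry assumed for $A$ or $\alpha$. The restriction on the shape of $\mathcal N$ persists. Moreover, every other shape violates (3) by a definite amount.

**Theorem 12.** *Suppose that the synchronizing coefficients at $\phi$ are positive, that is,*

$$
\sigma:=\min_{i\ne k}\frac{A_{ik}}{M_i}\cos(\phi_i-\phi_k+\alpha_{ik})>0 .
$$

*Let $\mathcal W$ be a subspace such that $\mathcal Y=\mathcal W+\mathbb R\mathbf 1$ is neither a cluster subspace (possibly with one cluster) nor a mirror subspace. Then, in the Euclidean norm,*

$$
\sup_{\delta\in\phi+\mathcal W}\operatorname{dist}\bigl(M^{-1}(f-p(\delta)),\mathcal W\bigr)\ge\frac{\sigma}{\sqrt{12}}.\tag{12}
$$

*Consequently, if the system is synchronized on $\mathcal N\ni\phi$, then $\mathcal N$ is open in an affine space whose directions, together with $\mathbf 1$, span a cluster or a mirror subspace.*

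*Proof.* Formulas (4)–(6) remain valid when $\alpha_{ik}$ is added to the phase in the definition of $z_i(b)$. Then $\operatorname{Re}z_i(b)\ge\sigma$ for $i\notin\mathcal I_b$.

Take the dependence $y$ of Lemma 14. Choose one index $i_a$ in each cluster, and set $\tilde y=\sum_ay_ae_{i_a}$. Then $\tilde y\perp\mathcal Y$ and $\|\tilde y\|=\|y\|$. If $\{a,b\}$ is simple, $y_ay_b\le0$, and $v=\pm(w_a-w_b)$, then (6) gives

$$
|\tilde y^{\mathsf T}g^v|\ge\bigl|y_a\operatorname{Re}z_{i_a}(b)-y_b\operatorname{Re}z_{i_b}(a)\bigr|\ge\sigma|y_a-y_b| .
$$

Consider the trigonometric polynomial $h(x)=\tilde y^{\mathsf T}M^{-1}(f-p(\phi+x))$ on $\mathcal Y$. The mean of $|h|^2$ over growing balls tends to the sum of the squared moduli of its coefficients. Distinct simple pairs have distinct nonzero frequencies $\pm v$, so Lemma 14 yields

$$
\sup_{\mathcal Y}|h|^2\ge\frac14\cdot2\cdot\sigma^2\cdot\frac{\|y\|^2}{6}=\frac{\sigma^2\|y\|^2}{12}.
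$$

Since $h(x+c\mathbf 1)=h(x)$, the supremum over $\mathcal W$ is the same. As $\tilde y\perp\mathcal W$, the distance in (12) at $\delta=\phi+x$ is at least $|h(x)|/\|y\|$. This proves (12). The last claim follows from Proposition 5, whose proof applies unchanged to (11). ∎

The supremum in (12) is taken over the whole affine space, so it does not preclude good approximation near one operating point. Unlike Theorem 3, Theorem 12 does not assert that $\phi\in\mathcal Y$.

## VI. Aggregation of Power Systems

We return to the lossless system and assume $E=P\widehat E$. The aggregated model of [1] is the power system (1) with amplitudes $\widehat E$, the same block $L_{22}$, and

$$
\begin{gathered}
\widehat M=P^{\mathsf T}MP,\qquad\widehat D=P^{\mathsf T}DP,\qquad\widehat f=P^{\mathsf T}f,\\
\widehat L_{\rm D}=P^{\mathsf T}L_{\rm D}P,\qquad\widehat L_{11}=P^{\mathsf T}L_{11}P,\qquad\widehat L_{12}=P^{\mathsf T}L_{12}.
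\end{gathered}
$$

Call it *exact* if $P\widehat\delta$ solves (2) for each of its solutions $\widehat\delta$. Weak synchronization implies exactness [1, Sec. V]. Although exactness refers only to the angles, the converse also holds.

**Theorem 13.** *Let $E\in\mathcal X_{\rm cl}$. The aggregated model is exact if and only if (1) is weakly synchronized with respect to $\mathcal I$.*

*Proof.* Assume exactness. Then solutions starting with $\delta(0),\dot\delta(0)\in\mathcal X_{\rm cl}$ keep their angles in $\mathcal X_{\rm cl}$, so only the bus voltages need attention.

Kron reduction of the aggregated model gives $\widehat X=(P^{\mathsf T}SP)^{-1}\widehat L_{\rm D}$ and $\widehat\Gamma=\widehat L_{\rm D}\widehat X$. Put $\Delta=P^{\mathsf T}\Gamma P-\widehat\Gamma$. Multiplying (2) by $P^{\mathsf T}$ and subtracting the aggregated equation, we obtain

$$
\sum_b\widehat E_a\widehat E_b\Delta_{ab}\sin(\widehat\delta_a-\widehat\delta_b)=0
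$$

for all $a$ and $\widehat\delta$. The choices $\widehat\delta=\frac\pi2e_b$ show that $\Delta$ is diagonal. Since $P^{\mathsf T}\Gamma P\mathbf 1=\widehat L_{\rm D}\mathbf 1=\widehat\Gamma\mathbf 1$, it follows that $\Delta=0$.

Using $SX=L_{\rm D}$, we have the Galerkin identity

$$
(XP-P\widehat X)^{\mathsf T}S\,(XP-P\widehat X)=P^{\mathsf T}\Gamma P-2\widehat\Gamma+\widehat\Gamma=\Delta .
$$

As $S$ is positive definite, $XP=P\widehat X$. Together with $E\in\mathcal X_{\rm cl}$, this gives (10). ∎

## VII. Illustrative Example

Consider the five-generator network of [1]. It has non-generator buses 6 and 7, and lines 1–6, 2–6, 3–4, 3–7, 4–7, 5–7, and 6–7. With unit reactances, $M=D=I$, $f=0$, and $E=\mathbf 1$,

$$
A=\Gamma=\frac1{32}\begin{bmatrix}21&5&2&2&2\\5&21&2&2&2\\2&2&16&8&4\\2&2&8&16&4\\2&2&4&4&20\end{bmatrix}.
$$

Opposite clusters of a balanced mirror subspace have equal total inertia, and hence equal size. So Definition 2 is unaffected if we replace the off-diagonal weights by $B_{ik}=32A_{ik}-2$. The nonzero ones are $B_{12}=3$, $B_{34}=6$, and $B_{35}=B_{45}=2$.

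Suppose that generator 1 shares a cluster with some $k\in\{3,4,5\}$ in a balanced cluster subspace. Since $B_{12}$ is the only odd weight, generator 2 lies in that cluster too. Then $k$ has no weight to other clusters, so the cluster is all of $\mathcal G$, which is excluded. The same holds with 1 and 2 exchanged. Using also $B_{34}\ne B_{35}=B_{45}$, we find six balanced cluster subspaces, including $\mathbb R^5$. They are obtained by

- keeping $\{1,2\}$ together or splitting it, and
- keeping $\{3,4,5\}$ together, splitting off 5, or splitting it completely.

The same parity argument shows that neither 1 nor 2 lies opposite to one of 3, 4, 5 in a pair $\mathcal I_{\pm a}$ with $a\ne0$, since the opposite cluster would contain all three. The only possible pairs are then $\{1\},\{2\}$ and $\{3\},\{4\}$. This gives three balanced mirror subspaces:

$$
\begin{aligned}
\delta_1+\delta_2&=2\delta_3=2\delta_4=2\delta_5,\\
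\delta_3+\delta_4&=2\delta_1=2\delta_2=2\delta_5,\\
\delta_1+\delta_2&=\delta_3+\delta_4=2\delta_5 .
\end{aligned}
$$

In the second, generators 1, 2, and 5 have equal angles, although no balanced cluster subspace groups them together.

In case 1 of Theorem 3, we need $p(\phi)=0$, and looking at the largest angle gives $\phi\in\mathbb R\mathbf 1$. The complete list of synchronization manifolds through points of spread less than π thus consists of these nine subspaces, the line $\mathbb R\mathbf 1$, their slices $\sum_i\delta_i=\text{const}$, and connected open subsets of these.

Now halve $\chi_1$ and $\chi_{16}$, and double $M_1$ and $D_1$. For $i\in\{1,2\}$ and $k\ge3$, the entry $[L_{\rm K}]_{ik}$ is $\chi_{i6}^{-1}$ times a factor independent of $i$. By Corollary 10, generators 1 and 2 remain synchronized, although the symmetry between them is lost. By Theorem 13, aggregating them is exact.

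## VIII. Conclusions

For connected lossless power systems, we classified the synchronization manifolds through points of angle spread less than π. Apart from rigid motions, they are open pieces of balanced cluster or mirror subspaces, possibly with a fixed center of inertia. This led to a criterion for weak synchronization with arbitrary generator parameters. When amplitudes agree within clusters, the same criterion decides whether aggregation is exact. With losses, we obtained the restriction on the shape at points with positive synchronizing coefficients.

These results concern relations preserved for all tangent initial conditions. Relations holding along a single trajectory, attractivity, and bounds on the trajectory error of inexact aggregation are not treated here.

## Appendix

We use the functionals $w_a$, simple pairs, and dependences defined before Proposition 6.

**Lemma 14.** *Let $\mathcal Y\ni\mathbf 1$ be a subspace that is neither a cluster subspace nor a mirror subspace. Then there is a dependence $y\ne0$ such that*

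$$
\sum_{\substack{\{a,b\}\text{ simple}\\y_ay_b\le0}}(y_a-y_b)^2\ge\frac{\|y\|^2}{6}.\tag{13}
$$

*Proof.* Let $G$ be the graph on $\{1,\dots,r\}$ whose edges are the simple pairs.

If $a\ne b$ are not adjacent, then $w_a-w_b=w_c-w_d$ for some $(c,d)\ne(a,b)$. The functionals are distinct, so $c\ne a$, $d\ne b$, and $c\ne d$. Hence

$$
y=e_a+e_d-e_b-e_c\tag{14}
$$

is a dependence with positive support $\{a,d\}$ and negative support $\{b,c\}$. At most one of $d=a$ and $c=b$ holds, so $\|y\|^2\le6$.

If some vector (14) has different signs, among $+$, $0$, and $-$, at the two ends of an edge, then that edge contributes at least 1 to (13), and we are done. We may therefore assume:

> (∗) The positive and the negative support of every dependence (14) are unions of components of $G$.

*Case 1: $G$ is connected.* By (∗), there is no dependence of the form (14), so all pairs are simple. Since $\mathcal Y$ is not a cluster subspace, $\dim\mathcal Y<r$, and some dependence $y\ne0$ exists. Evaluation at $\mathbf 1$ gives $\sum_ay_a=0$, so $y$ has entries of both signs. The left side of (13) is at least

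$$
\sum_{y_a>0>y_b}(y_a^2+y_b^2)\ge\|y\|^2 .
$$

*Case 2: $G$ is disconnected.* Any $a$ and $b$ in different components give a dependence (14). By (∗), every component has at most two vertices.

We claim that at most one vertex is isolated. Otherwise, choose $x\in\mathcal Y$ for which the numbers $w_1(x),\dots,w_r(x)$ are distinct. Among the isolated vertices, let $a$ have the largest value and $b$ the smallest. In the corresponding dependence (14), both $c$ and $d$ are isolated by (∗). Then $w_a(x)-w_b(x)=w_c(x)-w_d(x)$ forces $(c,d)=(a,b)$, a contradiction.

Relabel the two-vertex components as $\{a,-a\}$, $a=1,\dots,q$, and the isolated vertex, if any, as $0$. There are at least three vertices. For $a$ and $b$ in different components, (∗) forces $d=-a$ and $c=-b$ in (14). Thus

$$
w_a+w_{-a}=w_b+w_{-b}\qquad\text{for all }a,b,
$$

which means that $\mathcal Y\subseteq\mathcal X_{\rm mir}$.

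By hypothesis, the inclusion is strict, so $\dim\mathcal Y\le q$. The $q$ functionals $w_a-w_{-a}$ vanish at $\mathbf 1$ and are therefore linearly dependent. This gives a dependence $y\ne0$ with $y_{-a}=-y_a$ for all $a$. For this $y$, the edges $\{a,-a\}$ contribute $\sum_{a=1}^q4y_a^2=2\|y\|^2$ to (13). ∎
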